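# On the distribution of Spearman's correlation given Chatterjee's correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2023) showed that Chatterjee's correlation $\xi_n$ and Spearman's correlation $S_n$ are asymptotically independent under the null hypothesis, and that some rankings have $\xi_n$ close to 1 but $S_n$ close to 0. In this paper, we ask whether such rankings are the rule or the exception. We study the null distribution of $S_n$ given the exact value of $\xi_n$, over its whole range, and find a phase transition governed by $\lambda_n=\sqrt n(1-\xi_n)$. If $\lambda_n\to\infty$, then $S_n\to0$, and $\lambda_nS_n$ is asymptotically $N(0,9/5)$ provided $\xi_n\to1$. If $\lambda_n\to0$, then $|S_n|\to1$, so almost every such ranking is nearly monotone. In the critical window, $S_n$ has a non-degenerate limit, which we describe by a coalescent with explicit rates.

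## 1 Introduction

Spearman's correlation measures monotone association, whereas Chatterjee's correlation [5] is designed to detect functional dependence of any shape. Consider $n$ i.i.d. observations of a pair $(X,Y)$ of continuous variables, sorted by $X$, and let $R_1,\dots,R_n$ be the ranks of the corresponding $Y$ values. The two coefficients are

$$\xi_n=1-\frac{3\sum_{i=1}^{n-1}|R_{i+1}-R_i|}{n^2-1},\qquad S_n=1-\frac{6\sum_{i=1}^n(i-R_i)^2}{n(n^2-1)}.$$

Under independence, $R=R_1\cdots R_n$ is a uniform permutation of $[n]=\{1,\dots,n\}$.

Zhang [12] proved that $\sqrt nS_n$ and $\sqrt n\xi_n$ are then asymptotically normal and independent. The same paper gives a V-shaped ranking with $\xi_n=1-(6n-9)/(n^2-1)$ and $|S_n|=3/(2n)$. Ansari & Rockel [2] determined the exact region of the two population coefficients, in which $\xi=1$ is compatible with every value of Spearman's correlation. Liu, Shao & Xu [9] extended the normal approximation of the null tail of $\xi_n$ to values of order $n^{-1/3}$.

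These results describe either the possible values of the pair or the null distribution near the origin. They suggest that a large $\xi_n$ says nothing about monotonicity. This raises two questions, which to our knowledge have not been considered:

1. Among all rankings with a given value of $\xi_n$, how is $S_n$ distributed?
2. How close to 1 must $\xi_n$ be before most of these rankings are nearly monotone?

We show that the threshold is $1-\xi_n\asymp n^{-1/2}$, and we find the limiting distribution of $S_n$ in every regime with $\xi_n\to1$ (Theorem 1). Zhang's V-shaped ranking lies far inside the monotone phase, so it is highly atypical for its value of $\xi_n$.

We borrow several ideas. The encoding of permutations by weighted lattice paths is due to Françon & Viennot [6], and Guay-Paquet & Petersen [8] used such paths for Spearman's footrule. Coalescents describe Brownian excursions with given local time [1] and trees with given degrees and heights [4]. Band width $\sqrt n$ is also the scale at which long cycles appear in Mallows models [7, 13]. Those models penalize distance from the identity. Here only neighbouring ranks are constrained, and the monotone trend has to emerge by itself. Our main tools are an exact identity that isolates the effect of the end ranks $R_1$ and $R_n$, and switchings that preserve $\xi_n$ exactly.

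Section 2 describes the ranks given $\xi_n$. Section 3 locates the end ranks. Section 4 proves the phase transition, and Section 5 discusses it. Three longer proofs are in the Appendix.

## 2 Conditional distribution of the ranks

Let $x_n$ be an attainable value of $\xi_n$, and let $v$ be the corresponding value of $V=\sum_i|R_{i+1}-R_i|$. From now on, $R$ is uniform on the permutations with $V=v$. Put

$$m=n-1,\qquad h=v/m,\qquad \kappa_n=n/h^2,\qquad \lambda_n=\sqrt n(1-x_n).$$

Then $1\le h\le n$ and $\lambda_n^2\kappa_n\to9$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

The *profile* of $R$ is

$$b_k=\#\{i:\min(R_i,R_{i+1})\le k<\max(R_i,R_{i+1})\},\qquad 0\le k\le n,$$

so that $V=\sum_kb_k$. Let $a<a'$ be the two end ranks, and let $e_k=1\{k\ge a\}+1\{k\ge a'\}$. Since $b_k\equiv e_k \pmod 2$, the profile determines $a$ and $a'$. We call $k$ a *peak* if $b_k=b_{k-1}-2$.

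Regard $R$ as a word. Its *blocks at level* $k<n$ are its maximal runs of letters $\le k$. The block containing $R_1$ is *left*, the block containing $R_n$ is *right*, and the other $(b_k-e_k)/2$ blocks are *inner*. There are $b_k$ *free ends*, that is, ends of blocks which are not ends of $R$. An ordered pair $(w,w')$ of distinct blocks is *admissible* if $w$ is not right, $w'$ is not left, and at least one is inner.

**Lemma 1.** *Given the profile and $(R_1,R_n)$, the unordered sets of blocks at successive levels form a Markov chain. A letter $k<n$ is inserted as follows.*

- *If $b_k=b_{k-1}+2$, it forms a new inner block.*
- *If $b_k=b_{k-1}$, it is attached to a uniformly chosen free end.*
- *If it is a peak, it forms $wkw'$ from a uniformly chosen admissible pair.*
- *If it is an end rank, it forms an end block, either alone ($b_k=b_{k-1}+1$) or with a uniformly chosen inner block ($b_k=b_{k-1}-1$).*

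*Given the chain up to level $k$, the inner blocks appear in $R$ in uniformly random order.*

*Proof.* The letter $n$ can be inserted in only one way. The sequences of choices above therefore correspond bijectively to the permutations with the given profile and end ranks. The number of choices at each level depends only on the profile, so every choice is conditionally uniform. Finally, permuting the inner blocks among their places preserves the number of larger neighbours of each letter, and hence the profile. ∎

Counting the admissible pairs shows that a given one is chosen at a peak $k<n$ with probability

$$p_k=\frac{4}{(b_{k-1}-1)^2-(e_k-1)^2},\qquad \frac4{b_{k-1}^2}\le p_k\le\frac4{b_{k-1}^2}\Big(1+\frac C{b_{k-1}}\Big).\tag{1}$$

Next we describe the profile itself. Let $\mathcal D$ be the set of paths $y=(y_0,\dots,y_{2m})$ with steps $\pm1$, $y_0=y_{2m}=0$, and $y_s>0$ otherwise. Write

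$$z_k=y_{2k},\qquad W(y)=\prod_{k=1}^{m-1}\frac{z_k}2 .$$

**Lemma 2.** *The number of permutations with profile $b$ equals $2\sum W(y)$, where the sum is over all $y\in\mathcal D$ such that $y_{2k-e_k}=b_k$ for every $k$. Every $y\in\mathcal D$ and every pair $1\le a<a'\le n$ define a profile in this way.*

*Proof.* Insert the letters in increasing order, now keeping the blocks ordered. There are two choices at $a$ and one at $a'$. At any other level, write $b=b_{k-1}$ and $e=e_k$. The number of choices is $(b+2-e)/2$, $b$ or $(b+e-2)/2$, according as $b_k-b$ is $2$, $0$ or $-2$.

Assign to this level the factor $z_{k-e}/2$ of $W$. Every factor is assigned exactly once. For $e=0$ the factor is $b_k/2$, and for $e=2$ it is $b/2$. For $e=1$ it is half the value of $y$ at the site between those of $b_{k-1}$ and $b_k$. In each case, summing over this intermediate value gives the number of choices just listed. The count is positive whenever $b$ comes from some $(y,a,a')$, which proves the second assertion. ∎

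We may therefore generate the profile from a triple $(y,a,a')$, drawn with probability proportional to $W(y)$ from

$$\Omega=\Big\{(y,a,a'):\ V(y,a,a'):=\sum_k y_{2k-e_k}=v\Big\}.$$

Note that $V(y,a,a')\equiv a'-a\pmod 2$.

Call step $k$ of $z$ *flat* if $z_k=z_{k-1}$, and *up* if $z_k=z_{k-1}+2$. Its *mark* is $\eta_k=y_{2k-1}-(z_{k-1}+z_k)/2$, which is $\pm1$ for a flat step and $0$ otherwise. Substituting this in the definition of $V$ gives our basic identity

$$V=U+D,\qquad U=\sum_kz_k,\qquad D=\frac{z_{a-1}+z_{a'-1}}2+\sum_{k=a}^{a'-1}\eta_k.\tag{2}$$

The weight $W$ depends only on $z$. Thus the end ranks act only through $D$, which is essentially a random walk of duration $a'-a$.

The next two lemmas show that the path is mostly close to $h$ and has no bottleneck. Their proofs are in the Appendix.

**Lemma 3.** *Suppose $h\to\infty$ and $h/n\to0$. Put $M=h+n/h$ and $\Delta=\sqrt{nM}=o(n)$. Then the following hold w.h.p.*

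*(a) $\sum_k|z_k/h-1|=O(\Delta)$ and $\max_kz_k=O(h+\sqrt n)$.*

*(b) Every interval $I\subset[m]$ contains $|I|/4+O(\Delta)$ peaks and $|I|/2+O(\Delta)$ flat steps, and $\sum_{k\in I}\eta_k=O(\Delta)$.*

*(c) For every $1\le j<m$, there are $(m-j)/8+O(\Delta)$ indices $k$ such that step $k$ is flat and step $k+j$ is up. The same holds with flat and up exchanged.*

**Lemma 4.** *There is an absolute constant $\delta>0$ such that w.h.p. $y_s\ge\delta\min(s,2m-s,h)$ for all $s$ for which this minimum is at least $\log^2n$.*

A triple is *good* if it satisfies the conclusion of Lemma 4, and that of Lemma 3 when it applies. If $\kappa_n=O(1)$, a good triple has

$$b_k\ge\delta\min(k,n-k,h)\quad\text{whenever }\min(k,n-k)\ge\log^2n.\tag{3}$$

If also $h=o(n)$, then (1), (3) and Lemma 3(a,b) give

$$\sum_{\text{peaks }k\in(sn,\,tn]}p_k=\kappa_n\,(t-s+o(1)),\tag{4}$$

uniformly for $s\le t$ in compact subsets of $(0,1)$.

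## 3 The end ranks: how far apart are they?

For an unconditioned permutation, $R_1/n$ and $R_n/n$ are asymptotically independent and uniform. A large value of $\xi_n$ makes them repel each other, and this repulsion drives the transition.

**Lemma 5.** *(a) If $h\to\infty$ and $\kappa_n\to\infty$, then $a/n\to0$ and $a'/n\to1$ in probability.*

*(b) If $\kappa_n\to\kappa\in(0,\infty)$, then $(R_1/n,R_n/n)$ converges in distribution to the law on $[0,1]^2$ with density proportional to $e^{\kappa|\alpha-\beta|/4}$.*

*Proof.* A *swap* of length $j$ at $k$ exchanges steps $k$ and $k+j$ of $z$, together with their marks, when one is flat and the other is up. Its *window* is $[k,k+j)$. If step $k$ is flat, the swap raises $z$ by 2 on the window. Otherwise it lowers $z$ by 2 there, which is allowed when $z>2$ on the window. Hence $U$ changes by $\pm2j$, and $W$ is multiplied by

$$\prod_{k\le i<k+j}(1\pm2/z_i).\tag{5}$$

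If the window avoids $a-1$ and $a'-1$, then $D$ is unchanged.

(a) Fix $\gamma>0$. Let $d\sim\gamma n$ be even and let $E=\{a'\le n-d\}$. On $E$, let $\tilde D$ be the value of $D$ for the pair $(a,a'+d)$, so that

$$\tilde D-D=\frac{z_{a'+d-1}-z_{a'-1}}2+\sum_{k=a'}^{a'+d-1}\eta_k .$$

The marks in this sum do not enter (2). Given $(z,a,a')$, the nonzero ones are therefore independent fair signs. By Lemma 3, w.h.p. there are $(1+o(1))d/2$ of them, and the first term is $O(\sqrt n)$. By the central limit theorem,

$$E'=E\cap\{\text{good}\}\cap\{\sqrt n\le D-\tilde D\le C\sqrt n\}$$

has probability at least $cP(E)-o(1)$.

On $E'$, put $j=(D-\tilde D)/2$, which is an integer. There are $(1+o(1))n/8$ raising swaps of length $j$ whose windows avoid $a-1$, $a'-1$ and $a'+d-1$. Since $U\le2nh$, at most $n/16$ windows have mean height above $32h$. By (5) and convexity, at least $n/20$ of these swaps multiply $W$ by at least $(1+1/(16h))^j\ge e^{c\sqrt{\kappa_n}}$.

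Perform such a swap and replace $a'$ by $a'+d$. By (2), the result lies in $\Omega$. Together with $k$, it determines the original triple, because $D$ and $\tilde D$ are unchanged and give $j$. Thus $P(E')(n/20)e^{c\sqrt{\kappa_n}}\le n$, and so $P(E)\to0$. The claim for $a$ follows from the symmetry $R_i\mapsto n+1-R_i$.

(b) Write $J=(a,a',\eta)$. Given $(z,J)$, draw a second copy $\tilde J$ as follows. Its pair $\tilde a<\tilde a'$ is uniform subject to $\tilde a'-\tilde a\equiv v\pmod2$, and its marks are fresh fair signs on the flat steps. The probability of $(z,J,\tilde J)$ is proportional to $W2^{-F}$, where $F$ is the number of flat steps. Swaps preserve $F$. Let $\zeta=(a/n,a'/n,D/h)$, and define $\tilde D$ and $\tilde\zeta$ from $\tilde J$ in the same way.

Let $G^*$ be the event that $z$ is within one swap of the sequence $z$ of a good triple. By Lemma 3(a,b), uniformly on $G^*$, the conditional law of $\tilde\zeta$ converges to that of

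$$\zeta^\infty=\Big(\alpha,\ \alpha',\ 1+\sqrt{\kappa(\alpha'-\alpha)/2}\;Z\Big).$$

Here $(\alpha,\alpha')$ is uniform on $\{0<\alpha<\alpha'<1\}$ and $Z$ is an independent standard normal variable. The conditional mean of $e^{3|\tilde D|/h}$ is bounded on $G^*$, because $\max z_k=O(h)$ and $n=O(h^2)$. Define the finite measure $\nu$ by $\nu(g)=E[g(\zeta^\infty)e^{-\zeta^\infty_3}]$. Its marginal density in $(\alpha,\alpha')$ is proportional to $e^{\kappa(\alpha'-\alpha)/4}$.

Let $g\ge0$ be bounded and continuous, and let $0\le\psi\le1$ be continuous with compact support. Take a good configuration with $\psi(\tilde\zeta)>0$ and $D\ne\tilde D$. Put $j=|D-\tilde D|/2$, which is $O(n^{3/4})$ by Lemma 3. Consider the swaps that change $U$ by $D-\tilde D$ and whose windows satisfy three conditions:

- they lie in $[h,m-h]$;
- they avoid $a-1$, $a'-1$, $\tilde a-1$ and $\tilde a'-1$;
- the mean of $|z_i/h-1|$ over the window is at most $n^{-1/8}$.

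By Lemma 3(a), these conditions exclude $O(n^{7/8})$ windows, so $(1+o(1))n/8$ swaps remain. Since $z_i\ge\delta h$ on their windows, (5) equals $\exp\{(1+o(1))(D-\tilde D)/h\}$, uniformly.

Perform such a swap on both sets of marks, and then exchange $J$ and $\tilde J$. This preserves $V=v$, exchanges $\zeta$ and $\tilde\zeta$, and gives a configuration in $G^*$. Each image is reached in at most $(1+o(1))n/8$ ways, because it determines $j$ and the direction of the swap, and Lemma 3(c) bounds the choices of $k$. Double counting gives

$$E\big[g(\zeta)\psi(\tilde\zeta)e^{-\tilde D/h};\ \text{good},\,D\ne\tilde D\big]\le(1+o(1))\,E\big[g(\tilde\zeta)\psi(\zeta)e^{-\tilde D/h+o(1)|\tilde D|/h};\ G^*\big].$$

Since $\zeta_3^\infty$ has no atoms, $P(D=\tilde D)\to0$. Conditioning on $(z,J)$ on both sides, we obtain

$$E[g(\zeta)]\,\nu(\psi)\le\nu(g)+o(1).$$

Letting $\psi\uparrow1$ gives $\limsup Eg(\zeta)\le\nu(g)/\nu(1)$. The same bound for $(\sup g)-g$ shows that $Eg(\zeta)\to\nu(g)/\nu(1)$. Finally, by reversal, $(R_1,R_n)$ equals $(a,a')$ or $(a',a)$ with equal probability. ∎

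For bounded $h$, a transfer matrix argument gives a stronger conclusion. It is proved in the Appendix.

**Lemma 6.** *If $h=O(1)$ and $\gamma>0$, then w.h.p. every interval of at least $\gamma n$ levels in $[m]$ contains a level $k$ with $b_k=1$.*

## 4 A phase transition for Spearman's correlation

Let $\chi(j,k)$ be $1$ if the letter $j$ is to the left of $k$, $-1$ if it is to the right, and $0$ if $j=k$. The position of $k$ in $R$ is $(n+1)/2+\frac12\sum_j\chi(j,k)$. Hence

$$S_n=\frac{3}{n(n^2-1)}\sum_{j,k}(k-j)\chi(j,k).\tag{6}$$

We now define the critical limit. Let $\lambda>0$ and $\kappa=9/\lambda^2$. Draw $(\alpha,\beta)$ from the density on $[0,1]^2$ proportional to $e^{\kappa|\alpha-\beta|/4}$. Independently, draw i.i.d. uniform letters $u_1,\dots,u_{2q}$ in $(0,1)$, and order them by the following coalescent.

- An empty left word is born at time $\alpha$, and an empty right word at time $\beta$.
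- An inner word consisting of the letter $u_i$ is born at time $u_i$.
- Each admissible pair $(w,w')$ is concatenated at rate $\kappa$. The result is left if $w$ is left, right if $w'$ is right, and inner otherwise.
- Just after time $\max u_i$, write down the left word, the inner words in uniformly random order, and the right word, omitting any not yet born.

Define $\chi$ from this order, and put

$$m_q(\lambda)=3^q\,E\prod_{i=1}^q(u_{2i}-u_{2i-1})\,\chi(u_{2i-1},u_{2i}).$$

**Theorem 1.** *Let $X$ and $Y$ be independent and continuous. Let $x_n$ be any sequence of attainable values of $\xi_n$, and put $\lambda_n=\sqrt n(1-x_n)$. Conditionally on $\xi_n=x_n$, the following hold.*

*(i) If $\lambda_n\to\infty$, then $S_n=O_P(1/\lambda_n)$. If in addition $x_n\to1$, then*

$$\sqrt n\,(1-x_n)\,S_n\xrightarrow{d}N(0,9/5).$$

*(ii) If $\lambda_n\to\lambda\in(0,\infty)$, then $S_n$ converges in distribution to the symmetric law on $[-1,1]$ with moments $m_q(\lambda)$. Moreover, $0<m_2(\lambda)<1$.*

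*(iii) If $\lambda_n\to0$, then $S_n-\operatorname{sgn}(R_n-R_1)\to0$ in probability. In particular, $S_n$ converges in distribution to a fair sign.*

*Proof of (iii).* By reversal, we may condition on $R_1<R_n$. By passing to subsequences, we may assume that $h$ is bounded or tends to infinity.

If $b_k=1$, the letters $1,\dots,k$ occupy the first $k$ positions. For bounded $h$, Lemma 6 therefore gives $\max_i|R_i-i|=o_P(n)$, and $S_n\to1$.

Now let $h\to\infty$, and take letters $j\sim sn$ and $k\sim tn$ with $0<s<t<1$. By Lemma 5(a), w.h.p. $R_1<j<k<R_n$. At each peak $l\in(j,k)$, the block of $j$, unless it is already left, joins the left block with conditional probability $p_l$. By Lemma 3 there are $q\sim(t-s)n/4$ such peaks. Since $\sum_lb_l\le nh$, convexity and (1) give

$$\sum_l p_l\ge\frac{4q^3}{(nh)^2}\ge c\kappa_n\to\infty .$$

So w.h.p. $j$ enters the left block before level $k$, and then $\chi(j,k)=1$. By (6) and dominated convergence, $ES_n\to1$. ∎

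*Proof of (ii).* Condition on a good profile and on end ranks with $(R_1,R_n)/n\to(\alpha,\beta)$. Mark letters $k_i$ with $k_i/n\to u_i$, where all the limits are distinct points of $(0,1)$. Follow the end blocks and the blocks containing marked letters up to level $\max k_i$, recording only their types and their marked letters.

By (3), $b_l\ge\delta h$ between the lowest and highest marked levels. When a marked letter or an end rank is inserted in this range, it touches an already followed block with probability $O(1/h)$. These insertions thus become the births of the coalescent.

At any other level, the record changes only if a peak $l$ joins two followed blocks. This has probability $p_l=o(1)$ for each admissible pair. By (4), the resulting finite-state chain converges to the coalescent. Its last step is the last assertion of Lemma 1.

Expand the $q$th power of (6) and apply Lemma 5(b). This gives $ES_n^q\to m_q(\lambda)$ for every $q$. Convergence in distribution follows since $|S_n|\le1$, and symmetry follows by reversal.

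With positive probability, no concatenation occurs and the product defining $m_2(\lambda)$ is negative. Hence $m_2(\lambda)<9(E|u_2-u_1|)^2=1$.

For the lower bound, let $I$ be the interval between $\alpha$ and $\beta$, and consider two letters $u<u'$. The letter $u$ can join only one end word during $I$, and afterwards it joins the two at equal rates. Therefore

$$E[S_n\operatorname{sgn}(R_n-R_1)]\to6\,E\iint_{0<u<u'<1}(u'-u)\big(1-e^{-\kappa|[u,u']\cap I|}\big)\,du\,du'>0,$$

which implies $m_2(\lambda)>0$. ∎

*Proof of (i).* Here $\kappa_n\to0$ and $\kappa_n\ge1/h\ge1/n$. The condition $x_n\to1$ is equivalent to $h=o(n)$, and hence to $1/h=o(\kappa_n)$.

Let $N=\lfloor n/2\rfloor$. The word $R$ alternates between *low* blocks, which are the blocks at level $N$, and *high* blocks, which are the maximal runs of letters above $N$. For a block $w$, put

$$\sigma(w)=n^{-2}\sum_{k\in w}\Big(k-\frac{n+1}2\Big).$$

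We claim that, for the blocks of either kind,

$$\sum_w|w|^2=O_P(n^2\kappa_n),\qquad \max_w|w|=o_P(n\sqrt{\kappa_n}),\tag{7}$$

$$\kappa_n^{-1}\sum_w\sigma(w)^2\xrightarrow{P}\frac1{120}\quad\text{if }h=o(n).\tag{8}$$

The argument also works at level $\lceil n/2\rceil$, so by the symmetry $R_i\mapsto n+1-R_i$ it suffices to treat low blocks. Condition on a good profile and the end ranks. Write $j\leftrightarrow k$ if $j$ and $k$ lie in the same low block.

*Step 1: proof of (7).* Mark a bounded number of letters, and regard each as a separate block until it is inserted. A *collision* is a union of two blocks containing marked letters. By Lemma 1, a collision at an unmarked level $l$ has conditional probability at most $C/b_{l-1}^2$. At a marked level, one collision has conditional probability at most $C/b_{l-1}$, and two have at most $C/b_{l-1}^2$.

By (3), the bounds for a single collision sum over $k\le l\le N$ to at most $C\rho(k)$. Here $\rho(k)=\kappa_n+1/k$ for $k>2\log^2n$, and $\rho(k)=\log^2n$ otherwise. Thus, for $k_1<k_2<k_3\le N$,

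$$P(k_1\leftrightarrow k_2)\le C\rho(k_2),\qquad P(k_1\leftrightarrow k_2\leftrightarrow k_3)\le C\rho(k_2)\rho(k_3).$$

Summing gives $E\sum|w|^2\le Cn^2\kappa_n$ and

$$E\sum|w|^3\le Cn^2\kappa_n(n\kappa_n+\log^4n)=o(n^3\kappa_n^{3/2}).$$

This proves (7).

*Step 2: proof of (8).* With $s_j=((n+1)/2-j)/n$, we have

$$\sum_w\sigma(w)^2=n^{-2}\sum_{j,k\le N}s_js_k1\{j\leftrightarrow k\}.$$

Fix $\gamma>0$. Discard the terms with $j=k$, those with $\min(j,k)\le\gamma n$, and those involving an end rank. By Step 1, their expected sum is at most $C\gamma\kappa_n+O(1/n)=(C\gamma+o(1))\kappa_n$.

Mark two or four distinct remaining letters, and also the end ranks. The end blocks do not meet before level $n$, so every collision occurs above level $\gamma n$. The collision bounds now sum to $O(\kappa_n)$ over the unmarked levels, and to $O(1/h)=o(\kappa_n)$ over the marked ones.

Up to probability $o(\kappa_n)$, the event $j\leftrightarrow k$ therefore means that the first collision joins $j$ to $k$ at an unmarked peak. Both blocks are then inner, so they can be joined in either order. Likewise, up to probability $o(\kappa_n^2)$, the event $\{j\leftrightarrow k,\ j'\leftrightarrow k'\}$ means that the first two collisions join these two pairs at unmarked peaks. By (4), uniformly,

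$$P(j\leftrightarrow k)=2\kappa_n\min(s_j,s_k)+o(\kappa_n),$$

$$P(j\leftrightarrow k,\ j'\leftrightarrow k')=4\kappa_n^2\min(s_j,s_k)\min(s_{j'},s_{k'})+o(\kappa_n^2).$$

Quadruples with repeated letters contribute $O(\kappa_n^2/n+\kappa_n/n^2)=o(\kappa_n^2)$ to the second moment. So the truncated sum has variance $o(\kappa_n^2)$. Letting $\gamma\to0$ proves (8), since

$$2\int_0^{1/2}\!\!\int_0^{1/2}st\min(s,t)\,ds\,dt=\frac1{120}.$$

*Step 3: shuffling the blocks.* We use two facts about real numbers $c_1,\dots,c_p$ with sum zero, placed in uniformly random order, with partial sums $\Sigma_q$.

- $E\max_q\Sigma_q^2\le C\sum c_i^2$. This is Doob's inequality for the martingale $\Sigma_q/(p-q)$, $q\le p/2$, applied from both ends.
- If $\sum c_i^2=1$ and $\max|c_i|\to0$, then $(\Sigma_{\lfloor tp\rfloor})_{0\le t\le1}$ converges to a standard Brownian bridge [3, Theorem 24.1].

Condition now on the sets of low and high blocks, and on the first and last blocks of $R$. These determine the profile. The remaining $p_1$ low blocks and $p_2$ high blocks are therefore in independent uniform orders. We have $|p_1-p_2|\le1$, and $p_1,p_2\ge ch$ by (3).

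For each kind $i=1,2$, centre the values $\sigma(w)$ at their mean, and let $\Gamma_i(t)$ be the sum of the first $\lfloor tp_i\rfloor$ of them. Summation by parts gives

$$S_n=-\frac{12n^2}{n^2-1}\int_0^1\Gamma(t)\,dt,\qquad \Gamma(t)=n^{-2}\sum_{i\le tn}\Big(R_i-\frac{n+1}2\Big).$$

Let $\tau(t)$ be the fraction of blocks completed by position $tn$. The two means are $O(1/h)$, and the totals of the two kinds cancel up to the end blocks. Thus, uniformly in $t$,

$$\Gamma(t)=\Gamma_1(\tau(t))+\Gamma_2(\tau(t))+O\Big(\frac{\max|w|}n+\frac1h\Big).$$

By (7), the error is $o_P(\sqrt{\kappa_n})$. The maximal inequality and (7) now give $S_n=O_P(\sqrt{\kappa_n})$, which is the first assertion. Applied to the centred lengths $|w|/n$, they also give $\sup_t|\tau(t)-t|\to0$ in probability.

If $h=o(n)$, then centring and removing the end blocks change $\sum\sigma(w)^2$ by $O(1/h)+o_P(\kappa_n)=o_P(\kappa_n)$. By (7) and (8), the processes $\Gamma_i/\sqrt{\kappa_n/120}$ converge to independent Brownian bridges. Hence $\Gamma/\sqrt{\kappa_n/60}$ converges to a Brownian bridge, whose integral has variance $1/12$. Therefore $S_n/\sqrt{\kappa_n}\xrightarrow{d}N(0,1/5)$. Since $\lambda_n^2\kappa_n\to9$, the proof is complete. ∎

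**Remark 1.** The V-shaped ranking of [12] has $V=2n-3$, so $h\to2$. The proof of Lemma 6 shows that, for each $\epsilon>0$, only an exponentially small fraction of the rankings with this same value of $\xi_n$ have $|S_n|<1-\epsilon$.

## 5 Discussion and conclusions

Theorem 1 applies to every sequence of attainable values, so passing to subsequences gives two equivalences. Given $\xi_n=x_n$, we have $S_n\to0$ in probability if and only if $\sqrt n(1-x_n)\to\infty$. We have $|S_n|\to1$ in probability if and only if $\sqrt n(1-x_n)\to0$. In this sense the two coefficients remain complementary far beyond the range of their joint central limit theorem. They cease to be so when neighbouring ranks differ on average by about $\sqrt n$.

These statements count rankings. They also hold for any model in which the probability of a ranking depends only on $\xi_n$. They do not describe samples from a particular alternative such as $Y=X^2$.

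Two questions remain. First, when $x_n$ tends to a limit below 1, we have shown that $\sqrt nS_n$ is tight but have not identified its limit. Second, in the critical window we expect the whole path $R_{\lceil nt\rceil}/n$ to converge to a Brownian motion conditioned to have constant local time, in the spirit of [1, 11]. We have proved convergence only for the end ranks and for the order of finitely many sampled ranks.

## 6 Appendix: Proofs of Lemmas 3, 4 and 6

We call the sites $2k-e_k$ *counted*, since $V$ is the sum of $y$ over them. Of any two adjacent sites, at least one is counted. Transposing two adjacent steps of $y$ changes at most one value $y_s$, by $\pm2$, and so changes $V$ by $0$ or $\pm2$.

*Proof of Lemma 3.* Let $\phi(t)=t-1-\log t$ and $\Phi(y)=\sum_{k=1}^{m-1}\phi(z_k/h)$. On $\Omega$ we have $U=mh-D$ and $|D|\le2n$. Hence

$$W(y)=(h/2)^{m-1}e^{O(M)-\Phi(y)}.\tag{9}$$

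We first find $4^me^{-CM}$ elements of $\Omega$ with $\Phi\le CM$. Polynomial factors can be ignored, because $M\ge2\sqrt n$.

Take $a=1$ and $a'\in\{n-1,n\}$ with $a'-a\equiv v\pmod 2$. Put $K=\lceil2h\rceil$ and $r=\lceil\sqrt h\rceil$. Let $\omega$ be a $\pm1$ walk of length $2(m-K)$ from 0 to 0 that stays in $(-r,r)$. Diagonalizing the adjacency matrix of the path graph shows that the number of such walks is at least

$$r^{-1}\big(2\cos(\pi/2r)\big)^{2(m-K)}\ge4^me^{-CM}.$$

For $\lceil h/2\rceil\le H\le K$, consider the path with steps

$$(+)^H\,(+-)^{K-H}\,\omega\,(-)^H.$$

We pass from $H$ to $H+1$ by moving the first down step to the final run through adjacent transpositions. Every path along the way lies in $\mathcal D$ and equals $H+O(r)$ outside its first and last $H$ steps. So $V=mH+O(n\sqrt h+h^2)$.

The first path has $V<v$ and the last has $V>v$. By parity, some path has $V=v$. For this path, $H=h+O(\sqrt h+h^2/n)$, and therefore $\Phi=O(h+n/h)$. Given $H$ and the position of the moving step, the path determines $\omega$. This provides the required elements.

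It now follows from (9) that every path $y$ has probability

$$P(y)\le4^{-m}e^{CM-\Phi(y)}.\tag{10}$$

In particular, $\Phi=O(M)$ w.h.p. Since $|t-1|\le C(\sqrt{\phi(t)}+\phi(t))$, the Cauchy–Schwarz inequality gives the first part of (a). If some $z_k=t\ge8h$, then at least $t/4$ of the values of $z$ are at least $t/2$, so $\Phi\ge ct^2/h$. This gives the second part.

For fixed $a,a',I,j$, each quantity in (b) and (c) is a function of the $2m$ steps that changes by at most 2 when one step is changed. Under fair coin tossing, its mean is the stated value up to $O(1)$. By the bounded differences inequality [10], a deviation of size $C_1\Delta$ has probability at most $2e^{-cC_1^2M}$ under coin tossing. For large $C_1$, (10) and a union bound prove (b) and (c). ∎

*Proof of Lemma 4.* Put $r=\lceil\log n\rceil$ and let $\delta<1/2000$. Suppose that $y_s<\delta L$, where $L=\min(s,2m-s,h)\ge\log^2n$. Put $\ell=\lfloor L/100\rfloor$, so that $y_s\le\ell/10$ and $r=o(\ell)$. Keeping $a$ and $a'$ fixed, we raise the path near $s$ and then lower it near its maximum.

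*Raising.* By positivity, at least $0.45\ell$ of the $\ell$ steps before $s$ go down, and at least $0.45\ell$ of the $\ell$ steps after $s$ go up. So some run of $3r$ consecutive steps in $[s-\ell,s]$ contains $r$ down steps, and some run of $3r$ steps in $[s+\ell/10,s+\ell]$ contains $r$ up steps. Reverse the signs of these $2r$ steps.

The path rises by between $0$ and $2r$ on $(s-\ell,s+\ell)$, and by exactly $2r$ on $[s,s+\ell/10]$. Thus $V$ increases by an even number at most $4r\ell$. With $t=y_s+1$ and $q=\lfloor\ell/20\rfloor$, the weight is multiplied by at least

$$\prod_{i=0}^{q-1}\frac{t+2i+2r}{t+2i}=\prod_{i=0}^{r-1}\frac{t+2q+2i}{t+2i}\ge(c/\delta)^r$$

for large $n$, where $c$ is absolute.

*Lowering.* Let $s'$ maximize the original path. Since $y_{s'}\ge h$, it is at distance at least $h/2$ from $s$, $0$ and $2m$. At least half of the $\ell$ steps before $s'$ go up, so some run of $24r$ of them contains $8r$ up steps. Move the last $8r$ up steps of this run to position $s'+\ell$ by adjacent transpositions, one at a time and rightmost first.

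At least $\ell/2$ of the $\ell$ steps after $s'$ go down, and each of these is crossed $8r$ times. Two successive crossings of the same step lower two adjacent sites, and so reduce $V$ by at least 2. The full procedure would reduce $V$ by at least $4r\ell$. We stop it when $V=v$.

At most $\ell+1$ even sites are lowered, each by at most $16r$ from a height at least $h/2$. The path therefore stays in $\mathcal D$, and its weight is multiplied by at least $(1-32r/h)^{\ell+1}\ge e^{-r}$.

*Counting.* The original path can be recovered from the new one, the positions and original contents of the three runs, the position $s'+\ell$, and the number of transpositions. So each image has at most $(2n)^62^{30r}\le C^r$ preimages, where $C$ is absolute. The probability that such an $s$ exists is thus at most $(Ce\delta/c)^r$. This tends to zero when $\delta$ is small enough. ∎

*Proof of Lemma 6.* We may assume that $h\to h_0$. If $h_0=1$, only $o(n)$ levels have $b_k>1$, and we are done. Suppose $h_0>1$.

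For $\theta>0$, define a matrix $Q$ with rows indexed by the positive even integers and columns by the positive odd integers. Its nonzero entries are

$$Q(t,t\pm1)=\sqrt{t/2}\;e^{-\theta(t\pm1)/2}.$$

Let $T_1=Q^{\mathsf T}Q$, and let $T_0$ be $QQ^{\mathsf T}$ with its diagonal divided by $\cosh\theta$. Then

$$T_0(b,b)=be^{-\theta b},\qquad T_0(b,b+2)=\tfrac12\sqrt{b(b+2)}\,e^{-\theta(b+1)}\qquad(b\text{ even}),$$

$$T_1(b,b)=be^{-\theta b},\qquad T_1(b,b+2)=\tfrac12(b+1)\,e^{-\theta(b+1)}\qquad(b\text{ odd}).$$

These are compact, symmetric, irreducible operators on $\ell^2$ with nonnegative entries. By the Perron–Frobenius theorem, $\Lambda(\theta)=\|T_1\|=\|QQ^{\mathsf T}\|$ is a simple isolated eigenvalue with a positive eigenvector, so it is analytic in $\theta$. Moreover, decreasing any entries strictly decreases the norm. Hence $T_0$ has norm less than $\Lambda$, and so does $T_1$ with the state $1$ deleted.

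Compare these entries with the numbers of choices in the proof of Lemma 2. For $e_k=1$, the number of choices times $e^{-\theta(b_{k-1}+b_k)/2}$ is $T_1(b_{k-1},b_k)$. For $e_k=0$ or $2$, it is $T_0(b_{k-1},b_k)(b_k/b_{k-1})^{\pm1/2}$, and these extra factors telescope. The sum of $e^{-\theta V}$ over the permutations with profile $b$ is therefore at most

$$2n\prod_{k\notin\{1,a,a',n\}}T_{e_k\bmod2}(b_{k-1},b_k).$$

Call a permutation bad if its profile avoids $1$ on some interval of $\gamma n$ levels. Sum the last bound over that interval, over $a$ and $a'$, and over the profiles, using operator norms on each segment. The number of bad permutations with $V=v$ is at most

$$n^Ce^{\theta v}\Lambda^ne^{-c\gamma n}.\tag{11}$$

It remains to bound the total number from below. Since $\Lambda\ge be^{-\theta b}$ for every odd $b$, the function $\log\Lambda+\theta h_0$ tends to infinity at both ends of $(0,\infty)$. Take $\theta$ to be a minimizer, so that $(\log\Lambda)'(\theta)=-h_0$.

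Over the permutations of $[p]$ that start with $1$ and end with $p$, we have, for every $\theta'>0$,

$$\sum e^{-\theta'V}=e^{-\theta'}\,T_1(\theta')^{p-2}(1,1)=\Lambda(\theta')^pe^{o(p)}.$$

By Chernoff's bound, $V/p\to h_0$ in probability under the weights $e^{-\theta V}$. Hence some value $u=h_0p+o(p)$ is taken by at least $e^{\theta u}\Lambda^pe^{-o(p)}$ of these permutations.

Let $p=\lfloor(1-\epsilon)n\rfloor$. Continue each of them by one fixed arrangement of $p,\dots,n$ that starts with $p$ and has $V=v-u\sim h_0\epsilon n$. To see that this arrangement exists, apply Lemma 2 to $n-p+1$ letters. Take $a=1$, and take $a'$ to be the largest or second largest letter according to parity. Adjacent transpositions lead from the lowest path to the highest. Along the way, $V$ passes from $(1+o(1))\epsilon n$ to order $n^2$ in steps of $0$ or $2$.

There are thus at least $(e^{\theta h_0}\Lambda)^{(1-\epsilon)n}e^{-o(n)}$ permutations with $V=v$. For small $\epsilon$, this exceeds (11) by an exponential factor. ∎
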